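# A Sharp Lower Bound for Kriging Weights of the Brownian Sheet on Smooth Separation Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the Brownian sheet with $d\ge3$ parameters is known on a smooth hypersurface which separates the orthant and whose normal has positive coordinates. We predict it at a point off the hypersurface, joined to it by a line parallel to an axis. We prove that every linear predictor within $\varepsilon$ of the conditional expectation in $L^2$ has total absolute weight at least $c(\log 1/\varepsilon)^{\kappa}$, where $\kappa=d-2$ for $d\neq4$ and $\kappa=1$ for $d=4$. This order is attained on the hypersurface $s_1\cdots s_d=1$, so that dimension four is a true exception. We also obtain a Dini-type condition on the data which is necessary for the stability of the conditional mean, and sufficient on $s_1\cdots s_d=1$.

*Keywords:* Kriging, Gaussian process regression, Brownian sheet, separation hypersurface, Lebesgue function, Fourier–Stieltjes transform, Dini condition

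## 1. Introduction

A Kriging predictor is a weighted sum of observations. The sum of the absolute weights is the factor by which it can amplify a uniform error in the data. We begin by defining this quantity for an infinite set of observations.

Let $\mathcal X=(0,\infty)^d$ and let $(B_x)_{x\in\mathcal X}$ be the Brownian sheet, the centered Gaussian process with covariance
$$K(x,x')=\prod_{j=1}^d(x_j\wedge x'_j).$$
For a closed subset $\mathcal S$ of $\mathcal X$, the variable $Z_x=\mathbb E(B_x\mid B_s,\ s\in\mathcal S)$ is the orthogonal projection of $B_x$ onto the closed span $\mathbf H_{\mathcal S}$ of the observations. Set
$$\Lambda(\varepsilon)=\inf\Big\{\sum_k|\lambda_k|\ :\ \Big\|Z_x-\sum_k\lambda_kB_{s_k}\Big\|_{L^2(\mathbb P)}\le\varepsilon\Big\},\tag{1}$$
where the sums are finite and the points $s_k\in\mathcal S$ are free. The constraint says that the mean square error exceeds the conditional variance by at most $\varepsilon^2$.

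Bay and Gauthier [1] proved the extended Kriging formula
$$Z_x=\sum_n\phi_n(x)\int_{\mathcal S}\phi_n(s)B_s\,\mu(ds).\tag{2}$$
Here $\mu$ is any probability with support $\mathcal S$ and $\int K(s,s)\mu(ds)<\infty$, and the $\phi_n$ are the regularized eigenfunctions of $K$ in $L^2(\mu)$. For $d=2$ they summed the series on $C^2$ separation lines, revisiting a problem of Dalang and Russo [2]. The weights then consist of two point masses and a density. On the quarter-circle, for instance, $\Lambda$ is bounded, and the conditional mean is defined for all continuous data vanishing at the endpoints [1, corollary 3.1].

LaGatta [3] showed that a Gaussian conditional law is continuous in the data exactly when the conditional mean operator is bounded. Steinwart [4] proved the almost sure convergence of finite approximations in general. Winkle [5] obtained $L^2$ bounds for stationary processes observed on a subgroup, and used an analytic process to show that stationarity does not give a contraction in the uniform norm. Traces of spaces of dominating mixed smoothness on oblique planes of $\mathbb R^3$ were studied by Vybíral and Sickel [6]. We know of no earlier estimate of the growth of (1).

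In this paper, we measure how much of the planar stability is lost for $d\ge3$. The answer is governed by the exponent
$$\kappa=\begin{cases}d-2&\text{if }d\ne4,\\ 1&\text{if }d=4,\end{cases}\tag{3}$$
whose successive values are $1,1,3,4,5,\dots$ Under the geometric assumption (A) below, theorem 2.1 gives $\Lambda(\varepsilon)\ge c(\log1/\varepsilon)^\kappa$, and theorem 2.2 gives a necessary condition on the modulus of continuity of the data. Section 3 shows that both results are exact on the hypersurface $s_1\cdots s_d=1$. For other hypersurfaces, such as the sphere, we prove no upper bound.

## 2. Main results

From now on $d\ge3$. We make the following assumption.

**(A)** *No two points $s,s'\in\mathcal S$ satisfy $s_j<s'_j$ for all $j$. There is a point $p\in\mathcal S$ which differs from $x$ in exactly one coordinate, near which $\mathcal S$ is a $C^\infty$ hypersurface, and at which its normal $n$ has strictly positive coordinates.*

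The first condition is the monotonicity of a separation line. Assumption (A) holds for the positive part of the unit sphere and every $x\in\mathcal X$ inside the ball. It holds for $\{s_1\cdots s_d=1\}$ and every $x$ off this hypersurface.

Fix a compact neighborhood $V$ of $p$ in $\mathcal S$. For a finite measure $\nu$, write $\|\nu\|$ for its total variation and $K\nu(s)=\int K(s,s')\nu(ds')$. The letters $c,C$ denote positive constants which may depend on $d,\mathcal S,x,p,V$.

**Theorem 2.1 (*Lower bound*)**

*Assume (A). For all small $\varepsilon>0$, every finite signed measure $\nu$ on $\mathcal S$ such that*
$$\sup_{s\in V}|K(x,s)-K\nu(s)|\le\varepsilon\tag{4}$$
*satisfies $\|\nu\|\ge c(\log1/\varepsilon)^\kappa$. In particular, $\Lambda(\varepsilon)\ge c(\log1/\varepsilon)^\kappa$ for small $\varepsilon$.*

Condition (4) only asks that the Kriging equations hold approximately near $p$. The theorem therefore covers the usual ways of approximating $Z_x$.

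**Remark 1 :** (Finite designs) Take a finite design in $\mathcal S$ which comes within distance $r$ of every point of $V$, and let $\widehat B_x=\sum\lambda_kB_{s_k}$ be the simple Kriging predictor. The function $s\mapsto\mathbb E[(B_x-\widehat B_x)B_s]$ vanishes on the design, so the Schwarz inequality bounds it by $C\sqrt r$ on $V$. Hence $\sum|\lambda_k|\ge c(\log1/r)^\kappa$ for small $r$, however the points are placed. □

**Remark 2 :** (Extended formula) The $n$-th partial sum of (2) is the integral of $B$ against a finite measure. If $\varepsilon_n$ is its $L^2$ distance to $Z_x$, this measure has total variation at least $c(\log1/\varepsilon_n)^\kappa$ for large $n$, with $c$ independent of $\mu$. By the Banach–Steinhaus theorem, for every $\mu$ the series diverges at $x$ for some bounded continuous datum. □

We shall work in stationary coordinates. Put $a_j=1/(p_jn_j)$ and identify $s\in\mathcal X$ with $y\in\mathbb R^d$ through $s_j=p_je^{2a_jy_j}$. Then
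$$K(y,y')=\beta(y)\beta(y')K_0(y-y'),\qquad \beta(y)=\prod_j\sqrt{p_j}\,e^{a_jy_j},\qquad K_0(y)=e^{-\sum_ja_j|y_j|}.\tag{5}$$
The spectral density of $K_0$ is $\rho(\xi)=\prod_j\rho_j(\xi_j)$, where $\rho_j(t)=a_j/(\pi(a_j^2+t^2))$.

Let $\mathbf 1=(1,\dots,1)$ and $\Pi=\{v:v\cdot\mathbf 1=0\}$. We equip $\Pi$ with the measure $dv=\prod_{j\ne k}dv_j$, which does not depend on $k$. The projection onto $\Pi$ along the $k$-th axis is $P_ky=y-(y\cdot\mathbf 1)e_k$. The point $p$ is now the origin, and near it $\mathcal S$ is parametrized by
$$\Phi(v)=v+g(v)\mathbf 1/d,\qquad v\in\Pi,$$
with $g$ smooth, $g(0)=0$ and $\nabla g(0)=0$. After a permutation of the coordinates, $x=be_1$ with $b\ne0$.

Write $\theta_{jk}=\theta_j-\theta_k$. For $\theta\in\Pi$ with distinct coordinates, set
$$\Omega_k(\theta)=\prod_{j\ne k}\frac{2a_j}{\theta_{jk}^2},\qquad\Omega=\sum_k\Omega_k,\qquad M_k=\frac{\Omega_k}{\Omega}.$$
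The functions $M_k$ are homogeneous of degree zero. For a measure $\tau$ on $\Pi$, put $\hat\tau(\theta)=\int e^{\mathrm i\theta\cdot v}\tau(dv)$.

The proof of theorem 2.1 rests on two lemmas. The first says that a rapidly oscillating datum is propagated along the $d$ axes, in the proportions $M_k$. Fix $\chi\in C_c^\infty(\Pi)$, supported in the unit ball, with $0\le\chi\le1=\chi(0)$. For large $N$, define
$$\delta=N^{-2/3},\qquad f_\theta(v)=e^{\mathrm i\theta\cdot v}\chi(v/\delta),\qquad\Theta_N=\{\theta\in\Pi:\ N\le|\theta_{jk}|\le N^{1+1/(3d)}\text{ for all }j\ne k\}.$$

**Lemma 2.1**

*Uniformly in $\theta\in\Theta_N$ and $y\in\mathbb R^d$,*
$$\frac1{\Omega(\theta)}\int_\Pi K_0(y-\Phi(v))f_\theta(v)\,dv=\sum_kM_k(\theta)\,e^{-a_k|y\cdot\mathbf 1|}f_\theta(P_ky)+O(N^{-1/6}).\tag{6}$$

The calculation is given in appendix A. The second lemma is the source of the exponent.

**Lemma 2.2**

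*There is $\eta>0$ with the following property. If $R$ is large and a finite complex measure $\tau$ on $\Pi$ satisfies $|\hat\tau-M_1|\le\eta$ on $\{\theta:1\le|\theta_{jk}|\le R\text{ for all }j\ne k\}$, then $\|\tau\|\ge c(\log R)^\kappa$.*

**Proof:** Use the gaps $z_j=\theta_{j+1}-\theta_j$, $1\le j\le d-1$, as coordinates, and define the dual coordinates $u$ by $\theta\cdot v=z\cdot u$. Let $L=\lfloor\frac12\log_2R\rfloor$. For $\mathbf n\in\{0,\dots,L\}^{d-1}$, write $2^{\mathbf n}z=(2^{n_j}z_j)_j$. We shall choose $\psi\in C_c^\infty((1,\infty)^{d-1})$ independently of $R$, and take $\eta=1/(4\|\psi\|_1)$. For large $R$,
$$\int\hat\psi(2^{\mathbf n}u)\,\tau(du)=\int\psi(z)\hat\tau(2^{\mathbf n}z)\,dz\tag{7}$$
is then within $1/4$ of $\int\psi(z)M_1(2^{\mathbf n}z)\,dz$.

*The cases $d=3,4$.* With the other gaps fixed and positive, $M_1\to a_2/(a_1+a_2)$ as $z_1\to0$, and $M_1\to0$ as $z_2\to0$. By homogeneity, $M_1$ is not constant on $(1,\infty)^{d-1}$. Choose $\psi$ with $\int\psi=0$ and $\int\psi M_1=1$. For $\mathbf n=(n,\dots,n)$, the modulus of (7) is at least $3/4$. Since $\hat\psi$ is a Schwartz function vanishing at $0$, the sum $\sum_n|\hat\psi(2^nu)|$ is bounded in $u$. Summing over $0\le n\le L$ gives $L\le C\|\tau\|$.

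*The case $d\ge5$.* Put $\Delta_k=\prod_{j\ne k}|\theta_{jk}|$, so that
$$1/M_1=\sum_k(a_1/a_k)(\Delta_1/\Delta_k)^2.$$
Suppose that the ratios $z_j/z_{j+1}$, $1\le j\le d-3$, and $z_{d-1}/z_{d-2}$ tend to zero. Then
$$\Delta_1\sim\Delta_2\sim z_1\cdots z_{d-3}\,z_{d-2}^2,\qquad\Delta_{d-1}\sim\Delta_d\sim z_{d-2}^{\,d-2}\,z_{d-1},$$
and $\Delta_k/\Delta_1\sim z_{k-1}^{k-1}/(z_1\cdots z_{k-1})\to\infty$ for $3\le k\le d-2$. Hence $M_1\sim F(\log Q)$, where
$$Q(z)=z_1\cdots z_{d-3}\,z_{d-2}^{\,4-d}\,z_{d-1}^{-1},\qquad F(t)=\frac1{\alpha+\alpha'e^{2t}},\tag{8}$$
and $\alpha,\alpha'$ are positive constants. Now
$$\partial_1\cdots\partial_{d-1}\big[F(\log Q)\big]=\frac{d-4}{z_1\cdots z_{d-1}}\,F^{(d-1)}(\log Q)$$
does not vanish identically on $(1,\infty)^{d-1}$. We can therefore choose $\psi=\partial_1\cdots\partial_{d-1}\psi_0$, with $\psi_0\in C_c^\infty((1,\infty)^{d-1})$, such that $\int\psi\,F(\log Q)=1$. We have $|\hat\psi(u)|\le C\prod_j\min(|u_j|,|u_j|^{-1})$, so the sum of $|\hat\psi(2^{\mathbf n}u)|$ over *all* $\mathbf n$ is bounded in $u$.

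Fix a large integer $A$. Take integers $n_1,\dots,n_{d-2}$ in $[(1-1/d)L,L]$, each exceeding the previous one by at least $A$, and put
$$n_{d-1}=n_1+\dots+n_{d-3}-(d-4)n_{d-2}.$$
Then $0\le n_{d-1}\le n_1$ and $Q(2^{\mathbf n}z)=Q(z)$. If $A$ is large enough, independently of $L$, then $\int\psi(z)M_1(2^{\mathbf n}z)\,dz$ is within $1/4$ of $1$. Thus (7) has modulus at least $1/2$. There are at least $cL^{d-2}$ such $\mathbf n$, and summing gives $L^{d-2}\le C\|\tau\|$. ■

**Remark 3 :** The first case quantifies the classical fact that a non-constant homogeneous function of degree zero is not the transform of a finite measure, which underlies the work of de Leeuw and Mirkil [7]. Cancellation in each variable, as in the second case, is a standard device for product singular integrals [8]. □

**Proof of theorem 2.1 :** Take $N=\varepsilon^{-1/(2d)}$. For $\theta\in\Theta_N$, let $\sigma_\theta$ be the image under $\Phi$ of the measure $f_\theta(v)\,dv/(\Omega(\theta)\beta(\Phi(v)))$. It is supported in $V$, and $\|\sigma_\theta\|\le C/\Omega\le CN^{2d-1}$. By (4) and Fubini's theorem,
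$$\Big|K\sigma_\theta(x)-\int K\sigma_\theta\,d\nu\Big|\le\varepsilon\|\sigma_\theta\|\le C/N.\tag{9}$$
By (5), $K\sigma_\theta(y)$ is $\beta(y)$ times the left side of (6). We evaluate it at $x$ and on $\mathcal S$.

Since $P_1x=0$ and $P_kx\ne0$ for $k\ne1$,
$$K\sigma_\theta(x)=\beta(0)c_0M_1(\theta)+O(N^{-1/6}),\qquad c_0=e^{a_1(b-|b|)}.$$

Let $T$ be the union of the tubes $T_k=\{y:|y_j|\le\delta\text{ for all }j\ne k\}$. Off $T$, the main term of (6) vanishes. Replacing every $y_j$ by $y_j\wedge1$ leaves $K\sigma_\theta(y)$ unchanged, preserves the complement of $T$, and makes $\beta$ bounded. Hence $K\sigma_\theta=O(N^{-1/6})$ uniformly off $T$.

Let $y\in\mathcal S\cap T_k$. By the implicit function theorem, $\mathcal S$ contains points $y^\pm$ with $y^\pm_j=\pm2\delta$ for $j\ne k$ and $y_k^\pm=O(\delta)$. The first part of (A) forces $y_k^+\le y_k\le y_k^-$. Thus, for some constant $C_1\ge1$,
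$$\mathcal S\cap T\subset\mathcal S_N:=\Phi(\{|v|\le C_1\delta\}).$$
For $y=\Phi(v)\in\mathcal S_N$, we have $y\cdot\mathbf 1=O(\delta^2)$ and $P_ky=v+O(\delta^2)$. The Lipschitz constant of $f_\theta$ is $O(N^{10/9})$ and $\sum_kM_k=1$, so
$$K\sigma_\theta(\Phi(v))=\beta(0)f_\theta(v)+O(N^{-1/6}).$$

Transport the restriction of $\nu$ to $\mathcal S_N$ by $\Phi^{-1}$, and multiply it by $\chi(\cdot/\delta)/c_0$. This gives a measure $\tau$ on $\Pi$, independent of $\theta$, with $\|\tau\|\le\|\nu\|/c_0$. Inequality (9) becomes
$$|\hat\tau(\theta)-M_1(\theta)|\le C(1+\|\nu\|)N^{-1/6},\qquad\theta\in\Theta_N.$$
If $\|\nu\|>N^{1/12}$, there is nothing to prove. Otherwise the right side is at most $\eta$ for small $\varepsilon$. Lemma 2.2, applied to the measure with transform $\hat\tau(N\,\cdot)$ and to $R=N^{1/(3d)}$, gives $\|\nu\|\ge c(\log1/\varepsilon)^\kappa$.

Finally, $K(x,s)=\mathbb E(Z_xB_s)$ for $s\in\mathcal S$. By the Schwarz inequality, any predictor admitted in (1) satisfies (4) with $C\varepsilon$ in place of $\varepsilon$. ■

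We next ask what regularity of the data can restore stability. Let $\mathcal H_1$ be the closed span of the functions $K(s,\cdot)$, $s\in\mathcal S$, in the reproducing kernel Hilbert space of $K$. Every $h\in\mathcal H_1$ is the conditional mean associated with its own restriction to $\mathcal S$ [1, remark 4].

Let $\omega$ be continuous, increasing and concave on $[0,\infty)$, with $\omega(0)=0$. Constants may now depend on $\omega$. With $\operatorname{dist}(s,s')=\sum_j|\log(s_j/s_j')|$, put
$$\|h\|_\omega=\sup_{\mathcal S}|h|+\sup_{s\ne s'\in\mathcal S}\frac{|h(s)-h(s')|}{\omega(\operatorname{dist}(s,s'))}.$$
We say that Kriging at $x$ is *$\omega$-stable* if $|h(x)|\le C\|h\|_\omega$ for all $h\in\mathcal H_1$.

**Theorem 2.2 (*Regularity of the data*)**

*Assume (A). If Kriging at $x$ is $\omega$-stable, then*
$$\int_0^{1/2}\omega(t)\Big(\log\frac1t\Big)^{\kappa-1}\frac{dt}t<\infty.\tag{10}$$

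**Proof:** Let $\varepsilon$ be small and let $W$ be half the lower bound on $\|\nu\|$ in theorem 2.1. In $C(V)$, the convex set $\{K\nu:\|\nu\|\le W\}$ is at distance at least $\varepsilon$ from $K(x,\cdot)$. The Hahn–Banach theorem gives a signed measure $\sigma$ on $V$ with $\|\sigma\|=1$ and
$$K\sigma(x)\ge\varepsilon+W\sup_{\mathcal S}|K\sigma|.$$
The function $h=K\sigma/(\varepsilon/W+\sup_{\mathcal S}|K\sigma|)$ belongs to $\mathcal H_1$, is bounded by $1$ on $\mathcal S$, and satisfies $h(x)\ge W$. The functions $K(s,\cdot)$, $s\in V$, are uniformly Lipschitz for $\operatorname{dist}$. So the Lipschitz constant of $h$ is at most $CW/\varepsilon\le\varepsilon^{-2}$.

Put $t_j=2^{-2^j}$ and take $\varepsilon=\sqrt{t_j}$. For $j\ge j_0$ we obtain functions $h_j$, bounded by $1$ on $\mathcal S$ and $1/t_j$-Lipschitz, with $h_j(x)\ge c2^{j\kappa}$. Splitting the integral at the points $t_j$ shows that (10) is equivalent to
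$$\sum_j2^{j\kappa}\omega(t_j)<\infty.\tag{11}$$

Suppose that (11) fails, and let $\gamma_j=\omega(t_j)-\omega(t_{j+1})$. Since $\omega(t_j)=\sum_{l\ge j}\gamma_l$, we have $\sum_j2^{j\kappa}\gamma_j=\infty$. The indices with $\gamma_j<\sqrt{t_j}$ contribute a finite amount, and we discard them. Let $h=\sum\gamma_jh_j$ over finitely many of the remaining indices $j\ge j_0$. Then $h(x)$ can be made arbitrarily large, while $|h|\le\omega(1)$ on $\mathcal S$.

Consider two points of $\mathcal S$ at distance $t$. The terms with $t_j\le t$ contribute at most $2\omega(t)$ to the increment of $h$. If there are other terms, let $j$ be their largest index. Since $\sum_{l<j}1/t_l\le2/\sqrt{t_j}\le2\gamma_j/t_j$, they contribute at most
$$Ct\gamma_j/t_j\le Ct\,\omega(t_j)/t_j\le C\omega(t),$$
by concavity. Thus $\|h\|_\omega\le C$, which contradicts $\omega$-stability. ■

## 3. Illustration: Conditioning on the Hypersurface of Unit Variance

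In this section $\mathcal S=\{s\in\mathcal X:s_1\cdots s_d=1\}$. We use the coordinates $s_j=e^{2y_j}$, so that $\mathcal S=\Pi$ and (5) holds with all $a_j$ and $p_j$ equal to $1$. The point $x$ has coordinates $y^0$, and we put $b=y^0\cdot\mathbf 1$.

### 3.1. A formula for the predictor

The map $B_y\mapsto e^{y\cdot\mathbf 1}e^{\mathrm iy\cdot\xi}$ extends to an isometry into $L^2(\rho)$. After complexification, the image of $\mathbf H_{\mathcal S}$ consists of the functions invariant under translations along $\mathbf 1$. We identify them with functions on $\Pi$. Projecting onto this space amounts to averaging along these translations (see [5] for general subgroups). Hence $Z_x$ corresponds to $e^bm$, where
$$m(\xi)=e^{\mathrm iy^0\cdot\xi}\,\frac{R_b(\xi)}{R_0(\xi)},\qquad R_b(\xi)=\int_{\mathbb R}\frac{e^{\mathrm ibt}\,dt}{\prod_j(1+(t+\xi_j)^2)}.$$
Note that $|m|\le1$. The variable $\int B\,d\nu$ corresponds to $\hat\nu$, so we must approximate $m$ by transforms of measures with small total variation.

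Identify $\overline{\mathbb R}=\mathbb R\cup\{\infty\}$ with the unit circle through $E(t)=(t-\mathrm i)/(t+\mathrm i)$, and put
$$w_k=\prod_{j\ne k}\frac1{1+\xi_{jk}^2},\qquad q_k=\frac{w_k}{\sum_lw_l}.$$
A residue calculation (see appendix B) gives
$$R_b=\sum_ke^{-\mathrm ib\xi_k}\,w_k\,G_{k,b},\tag{12}$$
where each $G_{k,b}$ is a smooth function of $(\xi_{jl})_{j<l}$ on the compact manifold $\overline{\mathbb R}^{\,d(d-1)/2}$. Consequently,
$$m=\sum_ke^{\mathrm i\xi\cdot P_ky^0}\,m_k,\qquad m_k=\frac{q_kG_{k,b}}{\sum_lq_lG_{l,0}}.\tag{13}$$
Integrating over $|t+\xi_k|\le1$ shows that $R_0\ge cw_k$ for every $k$. The denominator in (13), which equals $R_0/\sum_lw_l$, is therefore bounded below by a positive constant.

### 3.2. The upper bound

Consider a function on a subset of $\Pi$, where both the function and the subset may depend on parameters. We call it *tame* if it equals $F(\ell_1,\dots,\ell_n)$, where $n$ is fixed, $F$ stays in a bounded subset of $C^\infty(\overline{\mathbb R}^{\,n})$, and the $\ell_j$ are real linear forms. No bound is imposed on these forms.

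The functions $1/(1+\ell^2)$, $\ell/(1+\ell^2)$ and $\varphi(\ell)$, for fixed $\varphi\in C_c^\infty(\mathbb R)$, are tame. So are bounded constants, the $G_{k,b}$, and $\ell$ itself on a set where $|\ell|\le C$. Sums and products of a bounded number of tame functions are tame. If $f$ is tame and $f\ge c>0$, then $1/f$ is tame: compose $\operatorname{Re}F$ with a smooth function equal to $1/t$ for $t\ge c$.

**Lemma 3.1**

*A tame function on $\Pi$ is the transform of a complex measure whose total variation is bounded independently of the parameters.*

**Proof:** This is the classical argument for functions operating on absolutely convergent Fourier series [9]. For $k\in\mathbb Z$, the function $E^k-1$ and its derivative have norm $O(|k|)$ in $L^2(\mathbb R)$. By Plancherel's theorem and the Schwarz inequality, $E^k$ is the transform of a measure of total variation $O(1+|k|)$. Taking an image measure, the same bound holds for $E(\ell)^k$, for every linear form $\ell$. Now expand $F$ in a Fourier series:
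$$F(\ell_1,\dots,\ell_n)=\sum_{\mathbf k\in\mathbb Z^n}F_{\mathbf k}\prod_jE(\ell_j)^{k_j}.$$
Products correspond to convolutions, and the coefficients $F_{\mathbf k}$ decay uniformly faster than any power. ■

Fix an even $\varphi\in C_c^\infty(\mathbb R)$ with $0\le\varphi\le1$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put
$$\Psi_L(\xi)=\prod_{j<k}\varphi(2^{-L}\xi_{jk}).$$

**Lemma 3.2**

*For every integer $L\ge1$, the function $\Psi_L$ is a sum of at most $CL^\kappa$ tame functions $\psi$ such that $q_1,\dots,q_d$ are tame on each set $\{\psi\ne0\}$. Tameness is uniform in $L$ and $\psi$.*

**Proof:** Let $\varphi_0=\varphi$ and $\varphi_n(t)=\varphi(2^{-n}t)-\varphi(2^{1-n}t)$ for $n\ge1$. For a pair $J=\{j,k\}$ with $j<k$, write $\xi_J=\xi_{jk}$ and $D_J=D_{jk}=1+\xi_J^2$. Then
$$\Psi_L=\sum_{\mathbf n}\prod_J\varphi_{n_J}(\xi_J),\qquad0\le n_J\le L.$$
Wherever the term of index $\mathbf n$ is non-zero, $D_J\asymp4^{n_J}$ for all $J$.

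Given $\mathbf n$, rank the pairs by increasing $n_J$, breaking ties by a fixed order. Let $I$ and $I'$ be the first two pairs. We group the indices into classes:

- if $d\ne4$, a class is determined by $I$ and $(n_J)_{J\ne I}$;
- if $d=4$, a class is determined by $I$, $I'$ and $n_{I'}$.

Each class is a product of integer intervals. The sum $\psi$ over a class thus factors into telescoping sums, and is tame.

*The case $d\ne4$.* We first count the classes with $\psi\not\equiv0$. Let $\psi(\xi)\ne0$ and $I=\{j,k\}$. Since $D_I\le CD_J$ for every $J$, we have $D_{\{j,l\}}\asymp D_{\{k,l\}}$ for $l\notin I$. The $d-1$ numbers $\xi_l$, $l\ne k$, have $d-2$ consecutive gaps, and the distance between any two of them is comparable to one of these gaps. Hence every $n_J$ with $J\ne I$ lies within a bounded distance of one of $d-2$ integers in $[0,L]$. This leaves $O(L^{d-2})$ classes.

On $\{\psi\ne0\}$, the function $4^{-n_J}D_J$ is tame and bounded below for $J\ne I$. Thus $w_l=v_l\tilde w_l$, where $\tilde w_l$ is tame and bounded below, and
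$$v_l=A_l/D_I\quad(l\in I),\qquad v_l=A_l\quad(l\notin I),$$
with numbers $A_l>0$ depending on the class. Put $A=\sum_{l\in I}A_l$ and $A'=\sum_{l\notin I}A_l$. The function
$$u=\frac A{A+A'D_I}=\frac A{A+A'}\cdot\frac1{1+\ell^2},\qquad\ell=\Big(\frac{A'}{A+A'}\Big)^{1/2}\xi_I,$$
is tame. So is $\bar v_l=v_l/\sum_jv_j$, which equals $(A_l/A)u$ for $l\in I$ and $(A_l/A')(1-u)$ otherwise. Finally, $q_l=\bar v_l\tilde w_l/\sum_j\bar v_j\tilde w_j$ is tame, because its denominator is bounded below.

*The case $d=4$.* There are $O(L)$ classes. Put $r=2^{n_{I'}}$. On $\{\psi\ne0\}$ we have $|\xi_I|,|\xi_{I'}|\le2r$, and $D_J\ge cr^2$ for $J\ne I$.

We claim that $D_{J'}/D_J$ is tame on this set whenever $J\ne I$ and $\xi_{J'}=\alpha\xi_J+O(r)$ with $\alpha\in\{0,1,-1\}$. Indeed, let $Y=\xi_J/r$ and let $\ell$ be the bounded linear form $(\xi_{J'}-\alpha\xi_J)/r$. Then $D_{J'}/D_J$ is the quotient of the tame functions
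$$\frac{r^{-2}+(\alpha Y+\ell)^2}{1+Y^2}\qquad\text{and}\qquad\frac{r^{-2}+Y^2}{1+Y^2},$$
and the second is bounded below because $D_J\ge cr^2$.

After relabelling, $I=\{1,2\}$ and $I'$ is either $\{3,4\}$ or $\{1,3\}$. In both cases,
$$\frac{w_2}{w_1}=\frac{D_{13}}{D_{23}}\cdot\frac{D_{14}}{D_{24}}.$$
The other ratios factor as follows:
$$I'=\{3,4\}:\qquad\frac{w_3}{w_1}=\frac{D_{12}}{D_{34}}\cdot\frac{D_{14}}{D_{23}},\qquad\frac{w_4}{w_1}=\frac{D_{12}}{D_{34}}\cdot\frac{D_{13}}{D_{24}};$$
$$I'=\{1,3\}:\qquad\frac{w_3}{w_1}=\frac{D_{12}}{D_{23}}\cdot\frac{D_{14}}{D_{34}},\qquad\frac{w_4}{w_1}=\frac{D_{12}}{D_{24}}\cdot\frac{D_{13}}{D_{34}}.$$
The claim applies to every factor. Since $\sum_lw_l/w_1\ge1$, the $q_l$ are tame. ■

We can now match the results of section 2.

**Theorem 3.1**

*Let $d\ge3$, $\mathcal S=\{s_1\cdots s_d=1\}$ and $x\in\mathcal X\setminus\mathcal S$. For small $\varepsilon$,*
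$$c(\log1/\varepsilon)^\kappa\le\Lambda(\varepsilon)\le C(\log1/\varepsilon)^\kappa,$$
*where $\kappa$ is given by (3).*

**Proof:** The lower bound is theorem 2.1. By (13) and lemma 3.2, each product $m_k\psi$ is tame on $\Pi$. The exponential factors in (13) only translate measures. Lemma 3.1 therefore gives a measure $\nu_L$ on $\mathcal S$ with
$$\hat\nu_L=m\Psi_L,\qquad\|\nu_L\|\le CL^\kappa.$$
It is real, since $m(-\xi)=\overline{m(\xi)}$ and $\Psi_L$ is even. As $|m|\le1$,
$$\mathbb E\Big(Z_x-e^b\int B\,d\nu_L\Big)^2\le e^{2b}\int_{\max_j|\xi_j|>2^{L-1}}\rho(\xi)\,d\xi\le C2^{-L}.\tag{14}$$
Choose $L=O(\log1/\varepsilon)$ so that this is at most $\varepsilon^2/4$. The map $s\mapsto B_s\in L^2(\mathbb P)$ is bounded and continuous on $\mathcal S$. Hence $\nu_L$ can be replaced by a finitely supported measure of no larger total variation, with an additional error of at most $\varepsilon/2$. ■

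**Corollary 3.1**

*Under the assumptions of theorem 3.1, Kriging at $x$ is $\omega$-stable if and only if (10) holds.*

**Proof:** Necessity is theorem 2.2. Conversely, let $h\in\mathcal H_1$. Then $h(s)=\mathbb E(B_sY)$ on $\mathcal X$ for some $Y\in\mathbf H_{\mathcal S}$, and (14) gives
$$h(x)=\mathbb E(Z_xY)=e^b\lim_{L\to\infty}\int h\,d\nu_L.$$
Let $\pi_L$ be the measure with transform $\Psi_L$. Its density is a fixed Schwartz function of integral $1$, dilated to the scale $2^{-L}$. Since $\omega(\lambda t)\le(1+\lambda)\omega(t)$, we have
$$|h*\pi_L-h|\le C\omega(2^{-L})\|h\|_\omega\quad\text{on }\Pi.$$
Comparing transforms gives $\nu_{2L}-\nu_L=\nu_{4L}*(\pi_{2L}-\pi_L)$. Therefore
$$\Big|\int h\,d(\nu_{2L}-\nu_L)\Big|\le CL^\kappa\omega(2^{-L})\|h\|_\omega.$$
Sum over $L=2^j$, $j\ge0$, and use (11) together with $|\int h\,d\nu_1|\le C\|h\|_\omega$. ■

**Remark 4 :** If $\omega(t)=(\log1/t)^{-\alpha}$ near $0$, stability on this hypersurface holds exactly for $\alpha>1$ when $d=3,4$, and exactly for $\alpha>d-2$ when $d\ge5$. The exception is visible in (8). There, the first $d-2$ frequencies compete with the last two, and the distance $z_{d-2}$ between the two groups enters with the exponent $4-d$. □

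## Appendix A. Proof of Lemma 2.1

Write $\xi=\theta+\zeta+t\mathbf 1$ with $\zeta\in\Pi$ and $t\in\mathbb R$. The integral in (6) equals
$$\int_{\mathbb R^d}e^{\mathrm iy\cdot\xi}\,U(\zeta,t)\,\rho(\xi)\,d\xi,\qquad U(\zeta,t)=\int_\Pi e^{-\mathrm i\zeta\cdot v-\mathrm itg(v)}\chi(v/\delta)\,dv.$$
On $\Theta_N$ we have $|\theta_j|\le N^{10/9}$ and $\Omega\ge cN^{-2(d-1)-2/3}$. We may thus neglect any contribution of size $O(N^{-2(d-1)-5/6})$.

The functions $\delta^{-2}g(\delta\,\cdot)$ are bounded in $C^\infty$ on the unit ball. Put $A=1+|t|\delta^2$. Rescaling and integrating by parts, we get for every integer $n$
$$|U(\zeta,t)|\le C_n\delta^{d-1}(1+\delta|\zeta|/A)^{-n},\tag{A.1}$$
and, when $|t|\delta^2\le1$,
$$|U(\zeta,t)-U(\zeta,0)|\le C_n|t|\delta^2\,\delta^{d-1}(1+\delta|\zeta|)^{-n}.\tag{A.2}$$
We split the domain of integration into three parts.

*First part: $|\zeta|>N^{3/4}A$.* By (A.1), $|U|\le C_nN^{-n/12}$. Since $\rho$ is a probability density, this part is negligible.

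*Second part: $|\zeta|\le N^{3/4}A$ and $|t+\theta_j|>N^{5/6}$ for all $j$.* Here $A\le2+|t+\theta_j|N^{-4/3}$, so $|\xi_j|\ge|t+\theta_j|/2$ for large $N$. By (A.1), $\int|U|\,d\zeta\le CA^{d-1}$. The contribution is therefore at most
$$C\int A^{d-1}\prod_j|t+\theta_j|^{-2}\,dt$$
over the values of $t$ concerned. On $|t|\le\delta^{-2}$ we have $A\le2$, and all but at most one of the $|t+\theta_j|$ are at least $N/2$. This gives $O(N^{-2(d-1)-5/6})$. On $|t|>\delta^{-2}$ we have $|t+\theta_j|\ge|t|/2$, which gives the smaller quantity $O(\delta^{4d-2})$.

*Third part: the disjoint sets $\mathcal D_k=\{|\zeta|\le N^{3/4}A,\ |t+\theta_k|\le N^{5/6}\}$.* On $\mathcal D_k$ we have $|t|\delta^2\le N^{-1/6}$ and $\xi_j=\theta_{jk}+O(N^{5/6})$. Hence
$$\prod_{j\ne k}\rho_j(\xi_j)=(2\pi)^{1-d}\,\Omega_k\,\big(1+O(N^{-1/6})\big).$$
For $n$ large, the function $\rho_k(\xi_k)\,\delta^{d-1}(1+\delta|\zeta|)^{-n}$ has integral $O(1)$ over $\mathbb R^d$. Its integral off $\mathcal D_k$ is $O(N^{-5/6})$, because there either $|\zeta|>N^{3/4}$ or $|\xi_k|>N^{5/6}/2$. By (A.1) and (A.2), the contribution of $\mathcal D_k$ is thus
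$$\Omega_k\Big[(2\pi)^{1-d}\int_{\mathbb R^d}e^{\mathrm iy\cdot\xi}\rho_k(\xi_k)U(\zeta,0)\,d\xi+O(N^{-1/6})\Big].$$
Take $\xi_k$ and $(\xi_{jk})_{j\ne k}$ as variables. We have
$$y\cdot\xi=\xi_k\,(y\cdot\mathbf 1)+\sum_{j\ne k}\xi_{jk}y_j,\qquad U(\zeta,0)=\int_\Pi e^{-\mathrm i\sum_{j\ne k}\xi_{jk}v_j}f_\theta(v)\,dv.$$
By Fourier inversion, the first term in the bracket equals $e^{-a_k|y\cdot\mathbf 1|}f_\theta(P_ky)$. Sum over $k$ and divide by $\Omega$. None of the error bounds depends on $y$. ■

## Appendix B. Proof of Formula (12)

Since $R_{-b}=\overline{R_b}$, assume $b\ge0$. Let $\mathcal Z$ be the closure in $\overline{\mathbb R}^{\,d(d-1)/2}$ of the set of vectors $(\xi_{jl})_{j<l}$. By compactness and a smooth partition of unity, it suffices to prove (12) near each point $\bar\xi\in\mathcal Z$.

Call two indices $j,l$ equivalent if $j=l$ or $\bar\xi_{jl}\ne\infty$. This relation is transitive because $\xi_{jl}=\xi_{jk}+\xi_{kl}$. Choose a representative $k$ of each class. Let $\mathcal C_k$ be the positively oriented boundary of a rectangle in the strip $\frac12\le\operatorname{Im}z\le\frac32$, whose interior contains the points $\mathrm i-\bar\xi_{jk}$ for all $j$ in the class of $k$.

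Near $\bar\xi$, the contour $\mathcal C_k$ encloses $\mathrm i-\xi_{jk}$ exactly when $j$ is equivalent to $k$. Close the integral defining $R_b$ in the upper half-plane, group the poles $\mathrm i-\xi_j$ by classes, and substitute $t=z-\xi_k$. We obtain
$$R_b=\sum_ke^{-\mathrm ib\xi_k}\,w_k\oint_{\mathcal C_k}\frac{e^{\mathrm ibz}}{1+z^2}\prod_{j\ne k}\frac{1+\xi_{jk}^2}{1+(z+\xi_{jk})^2}\,dz,$$
where the sum runs over the representatives. Each factor of the product is smooth in $\xi_{jk}\in\overline{\mathbb R}$ near $\bar\xi_{jk}$, whether this value is finite or infinite, uniformly for $z\in\mathcal C_k$. Take the contour integrals as the local functions $G_{k,b}$, and put $G_{j,b}=0$ for the other indices. ■
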